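# Sharp Selection Thresholds for the Group Lasso with Overlap under Gaussian Noise and Small Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem of Jacob, Obozinski and Vert for the group lasso with overlap assumes a fixed dimension and a locally unique decomposition of the signal. We remove both assumptions. For Gaussian noise, a deterministic or Gaussian design, and a regularization that is small relative to the signal, we prove a sharp threshold for selection with arbitrary overlaps. When the design is nearly isotropic and the inactive groups are many and small, the threshold is the root of an explicit counting equation. In fixed dimension, with noise of finite variance and $n^{-1/2}\ll\lambda\ll n^{-1/3}$, we compute the limiting probability of exact group-support recovery, which gives a necessary and sufficient condition for consistency. We apply these results to the graph lasso.

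## 1. Introduction

Penalized least squares is used to select covariates as well as to predict. For the lasso (Tibshirani, 1996), selection is well understood. It is governed by a condition on the correlations of the design (Zhao & Yu, 2006), and for a standard Gaussian design with $s$ relevant covariates out of $p$, it becomes possible at $n\approx 2s\log(p-s)$ samples (Wainwright, 2009). For the group lasso with disjoint groups (Yuan & Lin, 2006), the correlation condition is due to Bach (2008), and a sharp threshold is known in multivariate regression (Obozinski et al., 2011b).

Jacob et al. (2009) introduced a norm that selects unions of overlapping groups. Their main result (Lemma 6 there) gives a necessary condition (C1) and a sufficient condition (C2) for recovery of the group-support. It assumes a fixed dimension, an invertible Gram matrix, and uniqueness of the optimal decomposition near the signal. Obozinski et al. (2011a), still in fixed dimension, confine the selected groups to a possibly larger "weak" group-support, and show by an example that true groups can be missed when uniqueness fails. In high dimension, Percival (2012) bounds estimation and prediction errors, and Rao et al. (2011) bound the number of noiseless measurements needed to recover the signal.

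General theories of model consistency either assume a partly smooth penalty and a nondegenerate certificate (Vaiter et al., 2018) or place the selected model between two others (Fadili et al., 2019). Limiting selection probabilities are known at $\lambda\asymp n^{-1/2}$ for disjoint groups (Bach, 2008) and for polyhedral penalties (Hejný et al., 2024). We know of no sharp selection threshold for general overlapping groups in this literature.

In this paper we prove three results.

1. **A sharp condition in high dimension** (Theorem 1). For Gaussian noise, under a signal strength condition and a concentration condition, one number $\Theta$ decides whether a group reaching outside the true ones is selected. The transition is at $\Theta=1$.
2. **An explicit threshold** (Corollary 1). Suppose also that the design is standard Gaussian, the noise is small, and the inactive groups are many and small. Then the transition is at
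$$n-s=\|\bar\alpha\|^2\,T,\qquad\text{where}\qquad \sum_A e^{-\delta_AT/2}=1 .$$
Here $\bar\alpha$ is the dual vector of the signal, $A$ runs over the distinct parts of groups lying outside the true ones, and $\delta_A$ is the slack that $\bar\alpha$ leaves to $A$. Thus a union bound gives the exact constant, however these parts overlap.
3. **An exact limit in fixed dimension** (Theorem 2). For $n^{-1/2}\ll\lambda\ll n^{-1/3}$ and regular designs, we find the limiting probability of exact recovery, without assuming uniqueness, (C1) or (C2).

The proof of Theorem 1 follows the primal-dual method of Wainwright (2009) and uses a leave-one-out device of Javanmard & Montanari (2018). The explicit threshold rests on an inequality of Barvinok & Samorodnitsky (2007), whose weighted form appears in Hazan & Jaakkola (2012) and Shpakova & Bach (2016).

## 2. Problem and notations

We write $\|\cdot\|$ for the Euclidean norm and $w_g$ for the restriction of $w$ to $g\subset[1,p]$, padded with zeros when needed. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Let $\mathcal G$ be a family of groups of size at most $k$ that covers $[1,p]$, with weights $d_g\in(0,1]$. The penalty is
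$$\Omega(w)=\min\Big\{\sum_{g\in\mathcal G}d_g\|v_g\|\ :\ \sum_g v_g=w,\ \operatorname{supp}(v_g)\subset g\Big\}.\tag{1}$$
Jacob et al. take $d_g=1$. The *group-support* $\mathcal G_1(w)$ is the set of groups used by at least one optimal decomposition in (1). We observe $Y=X\bar w+\varepsilon\in\mathbb R^n$ and study the solutions $\hat w$ of
$$\min_{w\in\mathbb R^p}\ \frac1{2n}\|Y-Xw\|^2+\lambda\,\Omega(w).\tag{2}$$

Put $\mathcal G_1=\mathcal G_1(\bar w)$, $J=\bigcup_{g\in\mathcal G_1}g$, $s=|J|$ and $K=[1,p]\setminus J$. We assume that $J$ and $K$ are nonempty. A group is *inner* if it is contained in $J$, and *outer* otherwise. Let $\Omega_J$ be the norm on $\mathbb R^J$ built on the inner groups, and $\mathcal H_1(w)$ the group-support for $\Omega_J$.

We use two standard Gaussian facts (Boucheron et al., 2013; Vershynin, 2018).

- An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$, and exceeds its mean by $y$ with probability at most $e^{-y^2/2\ell^2}$.
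- Of two centered Gaussian processes, one whose increments all have larger variance has the larger expected supremum (Sudakov–Fernique).

## 3. Some properties of $\Omega$

Call $(\alpha,\eta)\in\mathbb R^p\times\mathbb R_+^{\mathcal G}$ a *certificate* of $w$ if $\|\alpha_g\|\le d_g$ for all $g$, with equality when $\eta_g>0$, and
$$w_i=\zeta_i\alpha_i\ \text{ for all } i,\qquad\text{where }\zeta_i=\sum_{g\ni i}\eta_g .$$
The first lemma restates Lemma 2 of Jacob et al. (2009).

**Lemma 1.** *A vector $\alpha$ lies in $\partial\Omega(w)$ if and only if it belongs to a certificate of $w$. For any such $\alpha$, the optimal decompositions are exactly the families $(\eta_g\alpha_g)_g$ for which $(\alpha,\eta)$ is a certificate.*

*Proof.* The dual norm is $\max_g\|\alpha_g\|/d_g$. For $\alpha$ in its unit ball and any decomposition of $w$, we have $\alpha^\top w=\sum_g\alpha_g^\top v_g\le\sum_gd_g\|v_g\|$. Equality means that $\alpha\in\partial\Omega(w)$ and that the decomposition is optimal. The equality case of Cauchy–Schwarz gives the claim. ∎

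By averaging, $\bar w$ has a certificate whose multiplier $\bar\eta$ has support exactly $\mathcal G_1$. Then $\bar\zeta_i>0$ on $J$, so all subgradients at $\bar w$ agree on $J$ with
$$\bar\alpha=(\bar w_i/\bar\zeta_i)_{i\in J}.$$
The pair $(\bar\alpha,\bar\eta)$ is also a certificate for $\Omega_J$, and $\mathcal H_1(\bar w)=\mathcal G_1$.

We measure the strength of the signal by
$$L=\sup_{w\ne\bar w,\ \alpha\in\partial\Omega_J(w)}\frac{\|\alpha-\bar\alpha\|_\infty}{\|w-\bar w\|_\infty},\qquad \rho=\inf\{\|w-\bar w\|_\infty:\mathcal H_1(w)\neq\mathcal G_1\},$$
where $w$ ranges over $\mathbb R^J$. Let $w_{\min}=\min_{i\in J}|\bar w_i|$. For the lasso, $\rho=w_{\min}$ and $L=2/w_{\min}$.

**Lemma 2.** *(i) If the connected components of the hypergraph of inner groups have at most $m$ vertices, then $L\le2\sqrt m/\min_{i\in J}\bar\zeta_i$. In particular, $L$ is always finite.*

*(ii) If the groups are the edges of a graph, $d_g=1$ and $w_{\min}>0$, then $L\le4/w_{\min}$.*

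*Proof.* Let $(\alpha,\eta)$ be a certificate of $w$ for $\Omega_J$, and let $\Delta=\alpha-\bar\alpha$.

(i) The norm $\Omega_J$ is a sum over components, so we may work in one of them. There,
$$-\bar w^\top\Delta=\sum_g\bar\eta_g(d_g^2-\bar\alpha_g^\top\alpha_g)\ge\frac12\sum_g\bar\eta_g\|\Delta_g\|^2=\frac12\sum_i\bar\zeta_i\Delta_i^2 .$$
Adding $w^\top\Delta\ge0$ gives $\|\Delta\|\le2\|w-\bar w\|/\min_i\bar\zeta_i$.

(ii) Let $\theta=\|w-\bar w\|_\infty/w_{\min}$. Since $\|\Delta\|_\infty\le2$, we may assume $\theta\le1/2$, and by symmetry that $w$ and $\bar w$ are positive. Every vertex of $J$ has a neighbor in $J$, so all $\alpha_i$ and $\bar\alpha_i$ lie in $(0,1)$. Put $y_i=\log(\alpha_i/\sqrt{1-\alpha_i^2})$ and define $\bar y$ in the same way. The constraint of an edge becomes $y_i+y_j\le0$.

Suppose that $\kappa=\|y-\bar y\|_\infty>0$, and choose $x$ such that
$$P=\{i:\bar y_i=x,\ y_i=x+\kappa\},\qquad Q=\{j:\bar y_j=-x,\ y_j=-x-\kappa\}$$
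are not both empty. By maximality of $\kappa$, an edge with $\bar\eta_g>0$ and one end in $P$ has its other end in $Q$. Likewise, an edge with $\eta_g>0$ and one end in $Q$ has its other end in $P$. Hence
$$\sum_P\bar\zeta_i\le\sum_Q\bar\zeta_j,\qquad \sum_Q\zeta_j\le\sum_P\zeta_i,$$
and both sets are nonempty.

The vectors $\alpha$ and $\bar\alpha$ are constant on $P$ and on $Q$, and $\zeta_i/\bar\zeta_i=(w_i/\bar w_i)(\bar\alpha_i/\alpha_i)$. For $i\in P$ and $j\in Q$, it follows that $(1-\theta)\bar\alpha_j/\alpha_j\le(1+\theta)\bar\alpha_i/\alpha_i$. This says $e^\kappa\le(1+\theta)/(1-\theta)$, so $\kappa\le4\theta$. Finally, $d\alpha_i/dy_i=\alpha_i(1-\alpha_i^2)\le1$, so $\|\Delta\|_\infty\le\kappa$. ∎

## 4. Counting the outer groups

The *trace* of an outer group $g$ is $g\setminus J$. Let $\mathcal A$ be the set of distinct traces. The *slack* of $A\in\mathcal A$ is
$$\delta_A=\min_{g:\ g\setminus J=A}\big(d_g^2-\|\bar\alpha_{g\cap J}\|^2\big)\ge0 .\tag{3}$$
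In this section we assume that $\delta=\min_A\delta_A$ is positive. Define a norm $\nu$ on $\mathbb R^K$ and two numbers $R$ and $T\ge0$ by
$$\nu(x)=\max_{A\in\mathcal A}\frac{\|x_A\|}{\sqrt{\delta_A}},\qquad R=\max_{A\in\mathcal A}\frac{|A|}{\delta_A},\qquad\sum_{A\in\mathcal A}e^{-\delta_AT/2}=1 .\tag{4}$$
The number $T$ ignores how the traces intersect. It nevertheless determines the Gaussian mean of $\nu$ up to an error of order $\sqrt R$.

**Lemma 3.** *If $\xi$ is standard Gaussian in $\mathbb R^K$, then $|\mathbb E\nu(\xi)-\sqrt T|\le3\sqrt R$.*

*Proof.* We have $\mathbb E\|\xi_A\|\le\sqrt{\delta_AR}$ and $\delta_A\ge1/R$. Concentration and a union bound give, for $y\ge0$,
$$\mathbb P\big(\nu(\xi)>\sqrt R+\sqrt T+y\big)\le\sum_Ae^{-\delta_A(T+y^2)/2}\le e^{-y^2/2R}.$$
Integrating in $y$ proves the upper bound.

For the lower bound, let $E_i$ be independent standard exponential variables. For any nonempty finite family $\mathcal F$ of distinct sets and any real numbers $c_A$,
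$$\mathbb E\max_{A\in\mathcal F}\Big(\sum_{i\in A}E_i-c_A\Big)\ge\log\sum_{A\in\mathcal F}e^{-c_A}.\tag{5}$$
This is a version of the Barvinok–Samorodnitsky inequality. We include its proof, by induction on the ground set, the empty ground set being trivial.

Split $\mathcal F$ into the sets that omit the last element and those that contain it. If one part is empty, the induction step is immediate. Otherwise let $x_0$ and $x_1$ be the right sides of (5) for the two parts. By Jensen's inequality and induction, the left side is at least $\mathbb E\max(x_0,x_1+E)$. This equals $x_1+1$ if $x_1\ge x_0$, and $x_0+e^{x_1-x_0}$ otherwise. In both cases it is at least $\log(e^{x_0}+e^{x_1})$.

We next pass to Gaussian variables. By Jensen's inequality, for $y\ge0$,
$$\mathbb P(|\xi_i|>y)=e^{-y^2/2}\,\mathbb Ee^{-y|\xi_i|}\ge e^{-(y+1)^2/2}.$$
We can therefore couple the coordinates so that $\sqrt{2E_i}\le|\xi_i|+1$. With $U=\nu(\xi)+\sqrt R$, this gives
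$$2\sum_{i\in A}E_i\le\big(\|\xi_A\|+\sqrt{|A|}\big)^2\le\delta_AU^2 .$$

It remains to handle unequal slacks. For $j\ge0$, let $\mathcal A_j=\{A:2^j\delta\le\delta_A<2^{j+1}\delta\}$. By (4), some $j$ satisfies $\sum_{\mathcal A_j}e^{-\delta_AT/2}\ge2^{-j-1}$. With $T'=T-2/\delta$ we get
$$\sum_{A\in\mathcal A_j}e^{-\delta_AT'/2}\ge2^{-j-1}e^{2^j}\ge1 .$$
Applying (5) to $\mathcal A_j$ with $c_A=\delta_AT'/2$ yields
$$0\le\mathbb E\max_{A\in\mathcal A_j}\delta_A(U^2-T')\le2^j\delta\ \mathbb E\big[(U^2-T')+(U^2-T')_+\big].$$
Let $\bar U=\mathbb EU$. We have $\operatorname{Var}U\le1/\delta\le R$, so $\mathbb E(U-\bar U)_+\le\sqrt R/2$. Hence either $T'\le\bar U^2$, or
$$T'\le\mathbb EU^2+\mathbb E(U^2-\bar U^2)_+\le\bar U^2+\bar U\sqrt R+2R .$$
In both cases $T\le T'+2R\le(\bar U+2\sqrt R)^2$, which is the lower bound. ∎

## 5. Using $\Omega$ as a penalty

Assume that $X_J$ is injective. Let $\tilde w$ minimize the *restricted objective* $\frac1{2n}\|Y-X_Jw\|^2+\lambda\Omega_J(w)$ over $\mathbb R^J$, and put
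$$\hat\varepsilon=Y-X_J\tilde w,\qquad a=X^\top\hat\varepsilon/(n\lambda).$$
Then $a_J\in\partial\Omega_J(\tilde w)$. Define $\hat\delta_A$ by (3), with $a_J$ in place of $\bar\alpha$.

**Lemma 4.** *(i) If $\|a_A\|^2<\hat\delta_A$ for all $A\in\mathcal A$, then $\tilde w$ is the only solution of (2), and $\mathcal G_1(\tilde w)=\mathcal H_1(\tilde w)$.*

*(ii) If a solution of (2) has an optimal decomposition using only inner groups, then it equals $\tilde w$, and $\|a_A\|^2\le\hat\delta_A$ for all $A\in\mathcal A$.*

*Proof.* (i) The assumption says that $\|a_g\|<d_g$ for every outer group. A certificate of $\tilde w$ for $\Omega_J$ thus extends to one for $\Omega$ with dual vector $a$, and $\tilde w$ solves (2). All solutions have the same fitted values, so $a$ is a subgradient at each of them. By Lemma 1, their optimal decompositions use inner groups only. Injectivity of $X_J$ gives uniqueness.

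(ii) On $\mathbb R^J$ we have $\Omega\le\Omega_J$, with equality at this solution. It therefore minimizes the restricted objective, so it equals $\tilde w$, and $a\in\partial\Omega(\tilde w)$. ∎

## 6. Consistency in high dimension

In this section every object may depend on $n$, and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. Let $\Sigma\succeq0$ have diagonal entries at most $1$ and satisfy $\Sigma_{JJ}\succ0$. Put
$$M=\Sigma_{JJ}^{-1},\qquad \mu=\Sigma_{KJ}M\bar\alpha,\qquad\Gamma=\Sigma_{KK}-\Sigma_{KJ}M\Sigma_{JK},\qquad\psi=\bar\alpha^\top M\bar\alpha .$$
We consider two designs, each with its own effective noise level $\tau$.

- **(F)** $X$ is deterministic with $X^\top X/n=\Sigma$, and $\tau^2=\dfrac{\sigma^2}{n\lambda^2}$.
- **(G)** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, $\limsup s/n<1$, and $\tau^2=\dfrac{\psi}{n-s}+\dfrac{(n-s)\sigma^2}{n^2\lambda^2}$.

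For an outer group, $\|\Sigma_{gJ}M\bar\alpha\|^2=\|\bar\alpha_{g\cap J}\|^2+\|\mu_{g\setminus J}\|^2$. When $\delta>0$, conditions (C1) and (C2) of Jacob et al. for the outer groups therefore read $\nu(\mu)\le1$ and $\nu(\mu)<1$. We replace $\nu(\mu)$ by
$$\Theta=\mathbb E\,\nu(\mu+\tau N),\qquad N\sim\mathcal N(0,\Gamma).$$
Let $c=\max(\|M\|_\infty,\|\Sigma_{KJ}M\|_\infty)\ge1$ and $r=c\lambda(1+\tau\sqrt{\log2s})$. We assume that

1. **(A1)** $\delta>0$ and $cLr\big(\sqrt k/\delta+\sqrt{s/\psi}\big)\to0$;
2. **(A2)** $\tau^2\max_A\|\Gamma_{AA}\|_{\rm op}/\delta_A=o(1+\Theta^2)$.

The first is a signal strength condition and the second gives concentration. For a fixed model with $\delta>0$, both follow from $\lambda\to0$ and $\lambda\sqrt n\to\infty$. For the lasso with $\Sigma=I$, (A1) is $r=o(w_{\min})$.

**Theorem 1.** *Assume (F) or (G), together with (A1) and (A2).*

*(i) If $\limsup\Theta<1$, then with probability tending to one, (2) has a unique solution and its group-support contains no outer group. Moreover $\|\hat w-\bar w\|_\infty=O_p(r)$. If $r=o(w_{\min})$, then $\mathbb P(\operatorname{supp}\hat w=J)\to1$. If $r=o(\rho)$, then $\mathbb P(\mathcal G_1(\hat w)=\mathcal G_1)\to1$.*

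*(ii) If $\liminf\Theta>1$, then with probability tending to one, every optimal decomposition of every solution uses an outer group. Under (G), if all $\Gamma_{jj}>0$, then also with probability tending to one no solution is supported in $J$.*

*Proof.* Let $u=\tilde w-\bar w$ and $\Delta=a_J-\bar\alpha$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $X_J$. All subgradients of $\Omega_J$ have entries in $[-1,1]$.

*Step 1: $\|u\|_\infty=O_p(r)$.* Under (F), the optimality condition gives
$$u=MX_J^\top\varepsilon/n-\lambda Ma_J,\qquad a_K=\Sigma_{KJ}Ma_J+X_K^\top\Pi\varepsilon/(n\lambda).\tag{6}$$
The entries of $MX_J^\top\varepsilon/n$ are centered Gaussian with variance at most $c\lambda^2\tau^2$, and the claim follows.

Under (G), let $\hat\Sigma=X_J^\top X_J/n$. The least singular value of an $n\times s$ standard Gaussian matrix is at least $\sqrt n-\sqrt s-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001). So for some constant $C$, the event $\hat\Sigma^{-1}\preceq CM$ has probability tending to one. The deterministic bounds below hold on this event.

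For $i\in J$, let $w^i$ minimize the restricted objective subject to $w_i=\bar w_i$. Its residual $\hat\varepsilon^i$ depends only on $\varepsilon$ and $X_{J\setminus i}$. There are $a^i\in\partial\Omega_J(w^i)$ and $\gamma_i\in\mathbb R$ such that
$$\lambda a^i-X_J^\top\hat\varepsilon^i/n=\gamma_ie_i,\tag{7}$$
where $e_i$ is the $i$th basis vector.

The vector $y=\tilde w-w^i$ has $y_i=u_i$. Monotonicity of $\partial\Omega_J$ and Cauchy–Schwarz give
$$-\gamma_iu_i\ge y^\top\hat\Sigma y\ge u_i^2/(CM_{ii}).$$
Multiplying (7) by the $i$th row of $M$, we obtain
$$|u_i|\le CM_{ii}|\gamma_i|\le C\big(c\lambda+|z_i^\top\hat\varepsilon^i|/n\big),\qquad z_i=X_JMe_i .$$
The vector $z_i\sim\mathcal N(0,M_{ii}I_n)$ is independent of $(\varepsilon,X_{J\setminus i})$. A union bound gives
$$\max_i|z_i^\top\hat\varepsilon^i|=O_p\big(\sqrt{c\log2s}\big)\max_i\|\hat\varepsilon^i\|.$$

To bound the residuals, let $q=X_J(w^i-\bar w)$. Compare the objective at $w^i$ with its value at the feasible point $\bar w$, and use $\bar\alpha\in\partial\Omega_J(\bar w)$:
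$$\tfrac12\|q\|^2\le\varepsilon^\top q-n\lambda\bar\alpha^\top(w^i-\bar w)\le\|q\|\big(\|\varepsilon\|+\lambda\sqrt{Cn\psi}\big).$$
Thus $\max_i\|\hat\varepsilon^i\|\le3\|\varepsilon\|+2\lambda\sqrt{Cn\psi}=O_p(n\lambda\tau)$, which completes the step.

*Step 2: the slacks and the mean are stable.* By Step 1, $\|\Delta\|_\infty=O_p(Lr)$. We have
$$|\hat\delta_A-\delta_A|\le2\sqrt k\|\Delta\|_\infty+k\|\Delta\|_\infty^2,\qquad\nu(\Sigma_{KJ}M\Delta)\le c\sqrt{k/\delta}\,\|\Delta\|_\infty .$$
Since $\delta\le1$, (A1) gives $\max_A|\hat\delta_A/\delta_A-1|=o_p(1)$ and $\nu(\Sigma_{KJ}M\Delta)=o_p(1)$.

*Step 3: the law of $a_K$.* We claim that
$$a_K=\mu+\Sigma_{KJ}M\Delta+\hat\tau N,\qquad N\sim\mathcal N(0,\Gamma),\quad\hat\tau=\tau(1+o_p(1)).\tag{8}$$
Under (F) this is (6), with $\hat\tau=\tau$.

Under (G), write $X_K=X_JM\Sigma_{JK}+W$, where $W$ has i.i.d. $\mathcal N(0,\Gamma)$ rows and is independent of $(X_J,\varepsilon)$. Conditioning on $(X_J,\varepsilon)$ gives the identity in (8), with
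$$\hat\tau^2=\frac{\|\hat\varepsilon\|^2}{n^2\lambda^2}=a_J^\top(X_J^\top X_J)^{-1}a_J+\frac{\|\Pi\varepsilon\|^2}{n^2\lambda^2}.$$
Here $\|\Pi\varepsilon\|^2\sim\sigma^2\chi^2_{n-s}$, and $\bar\alpha^\top(X_J^\top X_J)^{-1}\bar\alpha\sim\psi/\chi^2_{n-s+1}$ (Muirhead, 1982, Section 3.2). By (A1),
$$\Delta^\top(X_J^\top X_J)^{-1}\Delta\le Ccs\|\Delta\|_\infty^2/n=o_p(\psi/n).$$
Hence $\hat\tau/\tau\to1$ in probability.

*Step 4: concentration.* By the symmetry of $N$ and the triangle inequality, $\tau\mathbb E\nu(N)\le\Theta$. So (8) gives $\nu(a_K)=\nu(\mu+\tau N)+o_p(1+\Theta)$. By Gaussian concentration, the variance of $\nu(\mu+\tau N)$ is at most the left side of (A2). With Step 2,
$$\max_A\|a_A\|/\sqrt{\hat\delta_A}=\Theta+o_p(1+\Theta).$$
Lemma 4, Step 1 and the definition of $\rho$ now give (i) and the first claim of (ii).

For the last claim, let $w^\circ$ minimize the objective of (2) over $\mathbb R^J$. It depends only on $(X_J,\varepsilon)$, and it is the only candidate for a solution supported in $J$. If its residual is nonzero, then almost surely that residual is orthogonal to no column $X_j$ with $j\in K$. When $w^\circ$ solves (2), Lemma 1 then forces $\zeta_j=0$ on $K$. If the residual is zero and $w^\circ$ solves (2), then $w^\circ=0$. In both cases no outer group is used, and the first claim of (ii) applies. ∎

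For nearly isotropic designs, Lemma 3 makes the threshold explicit.

**Corollary 1.** *Assume (F) or (G), (A1), and $R=o(T)$. Assume also that $\nu(\mu)\to0$, and that the eigenvalues of the principal submatrices of $\Gamma$ of size at most $2k$ tend to $1$ uniformly. These last two conditions hold if $\Sigma=I$. Then Theorem 1 holds with $\Theta$ replaced by $\tau\sqrt T$.*

*In particular, up to a factor $1+o(1)$, the transition occurs at $\lambda=\sigma\sqrt{T/n}$ under (F). Under (G) with $\sigma^2=o(\lambda^2\psi)$, it occurs at*
$$n-s=\psi\,T .$$

*Proof.* The norm $\nu(x)$ is the supremum of $y^\top x$ over vectors $y$ that are supported in a trace $A$ and satisfy $\|y\|\le\delta_A^{-1/2}$. Differences of such vectors have at most $2k$ nonzero entries. The Sudakov–Fernique inequality, applied in both directions, and Lemma 3 give $\mathbb E\nu(N)=(1+o(1))\sqrt T$. Hence $\Theta=(1+o(1))\tau\sqrt T+o(1)$. The left side of (A2) is $O(\tau^2R)=o(\tau^2T)$, so (A2) holds. ∎

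For disjoint groups with unit weights, $R=o(T)$ says that the inactive groups are small compared with the logarithm of their number. For the lasso with $\Sigma=I$, we have $\psi=s$ and $T=2\log(p-s)$, which gives Wainwright's threshold.

## 7. Consistency in fixed dimension

We now fix $\mathcal G$ and $\bar w$, and allow the degenerate cases $\rho=0$, $\delta=0$ and $\nu(\mu)=1$. We first determine the directions in which $\bar w$ can move without changing its group-support.

Let $S=\operatorname{supp}\bar w$ and $Z=J\setminus S$. Let $B\in\{0,1\}^{J\times\mathcal G_1}$ be the incidence matrix, and $B_S$ its rows in $S$. The optimal decompositions of $\bar w$ are indexed by the polytope
$$\Lambda=\{\eta\in\mathbb R_+^{\mathcal G_1}:B_S\eta=\bar\zeta_S\}.$$
Let $\mathcal G_0$ be the set of inner groups $g\notin\mathcal G_1$ with $\|\bar\alpha_g\|=d_g$. Let $V\subset\mathbb R^S$ be the orthogonal complement of the vectors $\bar\alpha_g$, $g\in\mathcal G_1$. For $u\in\mathbb R^J$, put
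$$\beta(u)=\arg\min_{\beta\in V}\sum_{i\in S}\big(\tfrac12\bar\zeta_i\beta_i^2-u_i\beta_i\big),\qquad f_u(\eta)=\sum_{i\in Z}\frac{u_i^2}{(B\eta)_i},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. The map $\beta$ is linear. Let $\mathcal C$ be the cone of vectors $u$ such that

- **(a)** $\bar\alpha_g^\top\beta(u)<0$ for all $g\in\mathcal G_0$;
- **(b)** $f_u$ has a minimizer on $\Lambda$ whose coordinates are all positive.

Condition (a) involves only $u_S$, and (b) only $u_Z$.

**Lemma 5.** *There is a constant $C$ such that, for all small $u\ne0$, the distance from $u$ to $\mathcal C$ is at most $C\|u\|^2$ if $\mathcal H_1(\bar w+u)=\mathcal G_1$. Otherwise the distance from $u$ to $\mathbb R^J\setminus\mathcal C$ is at most $C\|u\|^2$.*

*Proof.* Let $(\alpha,\eta)$ be a certificate of $w=\bar w+u$ for the norm built on $\mathcal G_1$ alone, with $\eta$ of maximal support $F$. The proof of Lemma 2(i) gives $\Delta=\alpha-\bar\alpha=O(\|u\|)$. Hence $\zeta_i=w_i/\alpha_i=\bar\zeta_i+O(\|u\|)$ on $S$. For small $u$, Lemma 1 gives two implications.

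- If $\mathcal H_1(w)=\mathcal G_1$, then $F=\mathcal G_1$ and $\|\alpha_g\|\le d_g$ on $\mathcal G_0$.
- If $F=\mathcal G_1$ and $\|\alpha_g\|<d_g$ on $\mathcal G_0$, then $\mathcal H_1(w)=\mathcal G_1$.

*Step 1: some $u'_Z=u_Z+O(\|u\|^2)$ satisfies (b) if and only if $F=\mathcal G_1$.* The cones $B_S\mathbb R_+^F$ are closed and finite in number. For small $u$, the one at hand therefore contains $\bar\zeta_S$.

The distance to the solution set of a feasible linear system is at most a constant times the violation of the constraints (Hoffman, 1952). So there is $\eta'\in\Lambda$ that vanishes off $F$ and satisfies $\eta'-\eta=O(\|u\|)$. If $F=\mathcal G_1$, we replace $\eta'$ by $(1-\|u\|)\eta'+\|u\|\bar\eta$, which is positive.

For $i\in Z$, put $u_i'=(B\eta')_i\alpha_i$. Since $u_i=(B\eta)_i\alpha_i$ and $\alpha_Z=O(\|u\|)$, we have $u_Z'-u_Z=O(\|u\|^2)$.

Apply the inequality $x^2/z\ge2x\alpha_i-z\alpha_i^2$ to each term of $f_{u'}(\theta)$. It is an equality at $\theta=\eta'$. The sums $\sum_g\theta_gd_g^2$ and $\sum_{i\in S}(B\theta)_i\alpha_i^2$ are constant on $\Lambda$, and $\|\alpha_g\|=d_g$ on $F$. Therefore
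$$f_{u'}(\theta)\ge f_{u'}(\eta')+\sum_{g\in\mathcal G_1}\theta_g\big(d_g^2-\|\alpha_g\|^2\big)\qquad(\theta\in\Lambda).\tag{9}$$
So $\eta'$ is a minimizer, and (b) holds if $F=\mathcal G_1$.

Conversely, let $\theta$ be a positive minimizer. Then (9) forces $\|\alpha_g\|=d_g$ on $\mathcal G_1$, and termwise equality forces $u_i'=(B\theta)_i\alpha_i$ on $Z$. For small $t>0$, the pair $(\alpha,\eta+t(\theta-\eta'))$ is thus a certificate of $w$ with positive multipliers. Hence $F=\mathcal G_1$.

*Step 2: linearization when $F=\mathcal G_1$.* For $g\in\mathcal G_1$, the equality $\|\alpha_g\|=\|\bar\alpha_g\|$ gives $\bar\alpha_g^\top\Delta=O(\|u\|^2)$. So $\Delta_S$ is within $O(\|u\|^2)$ of $V$. With $D=\operatorname{diag}(\bar\zeta_S)$, we also have
$$u_S-D\Delta_S=\sum_{g\in\mathcal G_1}(\eta_g-\bar\eta_g)\bar\alpha_g+O(\|u\|^2),$$
and the sum lies in $V^\perp$. As $\beta(u)$ is the unique $\beta\in V$ with $u_S-D\beta\in V^\perp$, we get $\Delta_S=\beta(u)+O(\|u\|^2)$. Consequently,
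$$\|\alpha_g\|^2-d_g^2=2\bar\alpha_g^\top\beta(u)+O(\|u\|^2)\qquad(g\in\mathcal G_0).\tag{10}$$

*Step 3: some $u^0\in\mathbb R^S$ satisfies (a).* The map $\beta$ is onto $V$. If no such $u^0$ existed, Gordan's alternative would give a nontrivial nonnegative combination of the $\bar\alpha_g$, $g\in\mathcal G_0$, in the span of the $\bar\alpha_g$, $g\in\mathcal G_1$. Adding a small multiple of this relation to $\bar w=\sum_g\bar\eta_g\bar\alpha_g$ would give an optimal decomposition that uses a group of $\mathcal G_0$. This contradicts the definition of $\mathcal G_1$.

To conclude, suppose that $\mathcal H_1(w)=\mathcal G_1$. Replace $u_Z$ by $u'_Z$ and move $u_S$ by $O(\|u\|^2)$ along $u^0$. By Step 1 and (10), this reaches $\mathcal C$.

Suppose instead that $\mathcal H_1(w)\ne\mathcal G_1$. If $F\ne\mathcal G_1$, then $u_Z'$ violates (b). If $F=\mathcal G_1$, the left side of (10) is nonnegative for some $g$, and a move of size $O(\|u\|^2)$ along $-u^0$ violates (a). ∎

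**Remark 1.** Suppose that $\mathcal G_0=\emptyset$, and that either $Z=\emptyset$ or $\Lambda$ is a point. Then $\mathcal C=\mathbb R^J$, and Lemma 5 gives $\rho>0$. In particular, exact recovery in Theorem 1 does not require a unique decomposition.

For the next theorem, $X$ is deterministic with rows $x_i$, and $X^\top X/n=\Sigma+O(n^{-1/2})$ for a fixed $\Sigma\succ0$. The noise variables are i.i.d. from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. Define $M$, $\mu$ and $\Gamma$ from $\Sigma$ as before, and put
$$b=-M\bar\alpha,\qquad\mathcal D=\{x\in\mathbb R^K:\|x_A\|^2<\delta_A\ \text{for all }A\in\mathcal A\}.$$

**Theorem 2.** *In this setting, let $\lambda\to0$ and $\lambda\sqrt n\to\infty$, and let $\pi_n=\mathbb P(\mathcal G_1(\hat w)=\mathcal G_1)$.*

*(i) If $b$ is in the interior of $\mathcal C$ and $\mu\in\mathcal D$, then $\pi_n\to1$. If $b$ is outside the closure of $\mathcal C$, or if $\|\mu_A\|^2>\delta_A$ for some $A$, then $\pi_n\to0$.*

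*(ii) Suppose also that $\lambda=o(n^{-1/3})$ and $\max_i\|x_i\|^2=o(n)$. Then $\pi_n\to\pi_{\rm in}\pi_{\rm out}$, where, for $U\sim\mathcal N(0,M)$ and $N\sim\mathcal N(0,\Gamma)$,*
$$\pi_{\rm in}=\mathbb P(b+tU\in\mathcal C\text{ for all small }t>0),$$
$$\pi_{\rm out}=\mathbb P(\mu+tN\in\mathcal D\text{ for all small }t>0).$$
*The group-support is then estimated consistently if and only if $\pi_{\rm in}=1$ and $\mu\in\mathcal D$.*

*Proof.* Let $\tau=\sigma/(\lambda\sqrt n)\to0$ and $u=\tilde w-\bar w$. Identity (6), with the empirical Gram matrix, gives $u=O_p(\lambda)$. By Lemma 2, $a_J=\bar\alpha+O_p(\lambda)$. Using (6) again,
$$u/\lambda=b+\tau U_n+O_p(\lambda),\qquad a_K=\mu+\tau N_n+O_p(\lambda),\qquad\hat\delta_A=\delta_A+O_p(\lambda).\tag{11}$$
Here $U_n=\sqrt n(X_J^\top X_J)^{-1}X_J^\top\varepsilon/\sigma$ and $N_n=X_K^\top\Pi\varepsilon/(\sigma\sqrt n)$. They are centered and uncorrelated, and their covariances tend to $M$ and $\Gamma$.

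By Lemma 4, recovery holds if $\mathcal H_1(\bar w+u)=\mathcal G_1$ and $\|a_A\|^2<\hat\delta_A$ for all $A$. Conversely, recovery implies the same conditions with weak inequalities. Since $\mathcal C$ is a cone, (11) and Lemma 5 prove (i).

For (ii), Lindeberg's theorem shows that $(U_n,N_n)$ converges in law to an independent pair $(U,N)$. The assumption on $\lambda$ means that $\lambda=o(\tau^2)$. By Skorokhod's representation, we may suppose that $(U_n,N_n)\to(U,N)$ almost surely, and that the remainders in (11) are almost surely $o(\tau^2)$. Then
$$\|a_A\|^2-\hat\delta_A=(\|\mu_A\|^2-\delta_A)+2\tau\mu_A^\top N_n+\tau^2\|(N_n)_A\|^2+o(\tau^2).$$
Since $\Gamma\succ0$, almost surely $N_A\ne0$, and $\mu_A^\top N\ne0$ whenever $\mu_A\ne0$. So the left side eventually has the nonzero sign that $\|\mu_A+tN_A\|^2-\delta_A$ has for small $t>0$.

For the inner groups, we use the fact that $\dim(\overline E\setminus E)<\dim E$ for every nonempty semialgebraic set $E$ (Bochnak et al., 1998, Proposition 2.8.13). The cone $\mathcal C$ is semialgebraic, so $\dim\partial\mathcal C\le s-1$. The set
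$$E=\{(x,t):t>0,\ b+tx\in\partial\mathcal C\}$$
thus has dimension at most $s$, and $\{x:(x,0)\in\overline E\}$ has Lebesgue measure zero.

Almost surely, then, there is $t_0>0$ such that the connected set
$$\{b+tx:0<t<t_0,\ \|x-U\|<t_0\}$$
misses $\partial\mathcal C$. It lies either in $\mathcal C$ or in its complement, and it eventually contains the ball of radius $t_0\tau/2$ around $u/\lambda$. As $\lambda=o(\tau)$, Lemma 5 shows that eventually $\mathcal H_1(\bar w+u)=\mathcal G_1$ holds exactly when $b+tU\in\mathcal C$ for all small $t$.

Dominated convergence and independence give the limit. Finally, $\pi_{\rm out}=1$ if $\mu\in\mathcal D$, and $\pi_{\rm out}\le1/2$ otherwise. ∎

**Remark 2.** Part (i) contains Lemma 6 of Jacob et al. Their condition (C1) says that $\|\mu_A\|^2\le\delta_A$ for all $A$. Their condition (C2) says that $\mu\in\mathcal D$ and $\mathcal G_0=\emptyset$. Their uniqueness assumption makes $\Lambda$ a point, so that $\mathcal C=\mathbb R^J$ under (C2).

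## 8. Graph lasso

The graph lasso takes as groups the edges of a graph, or the vertex sets of its paths on $k$ vertices. More generally, let all groups have size $k$ and weight $1$. Call $\bar w$ *balanced* if $(|\bar w_i|)_i$ is a nonnegative combination of indicator vectors of groups. One example is a signal of constant magnitude on a disjoint union of groups. Let $m_j$ be the number of distinct traces of size $j$, and put
$$h=\max_{j:\,m_j\ge1}\frac{\log m_j}{j}.$$

**Corollary 2.** *Assume (G) with $\Sigma=I$. Let $\bar w$ be balanced, and suppose that $h\to\infty$, $k^{3/2}Lr\to0$ and $k\sigma^2=o(s\lambda^2)$. Then the conclusions of Theorem 1(i) hold if $\liminf n/(2sh)>1$, and those of Theorem 1(ii) hold if $\limsup n/(2sh)<1$.*

*Proof.* The vector $\operatorname{sign}(\bar w)/\sqrt k$ belongs to a certificate of $\bar w$. Its norm is less than $1$ on every group not contained in $\operatorname{supp}\bar w$. Hence $J=\operatorname{supp}\bar w$, $\psi=s/k$, $\delta_A=|A|/k$ and $R=k$, and (A1) holds. Equation (4) becomes $\sum_jm_je^{-jT/2k}=1$, which gives $h\le T/2k\le h+\log2$. So $R=o(T)$ and $\psi T\sim2sh$. Since $s=o(sh)$, Corollary 1 gives the result. ∎

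The conditions on $\lambda$ and $\sigma$ hold whenever $\lambda$ and $\sigma/\lambda$ decrease fast enough. Since $m_j\le(p-s)^j$, the threshold $2sh$ for balanced signals never exceeds the lasso threshold $2s\log(p-s)$.

**Edges of any graph.** Let $\partial J$ be the set of vertices outside $J$ that are adjacent to $J$. Here $m_2$ counts the edges with no end in $J$, and the threshold of Corollary 2 is
$$n\sim s\,\max\{\log m_2,\ 2\log|\partial J|\}.$$
By Lemma 2(ii), the condition on $L$ follows from $r=o(w_{\min})$, as for the lasso, whatever the degrees and the sizes of the components.

**The choice of $k$.** Jacob et al. leave the choice of path length without a formal answer. Take a chain, with windows of $k\ge2$ consecutive vertices as groups. Let a balanced signal occupy $q$ intervals, separated from each other and from the ends by at least $2k$ vertices, with $s\le p/2$. Then $m_j=2q$ for $j<k$, and $p/4\le m_k\le p$. Under the assumptions of Corollary 2, the threshold is
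$$n\sim2s\,\max\Big\{\frac{\log p}{k},\ \log 2q\Big\}.$$
Longer windows divide the lasso threshold by $k$ until $k\approx\log p/\log2q$. Beyond that length they bring no first-order gain.

**Two degenerate signals.** Take the edges of a fixed chain as groups, in the setting of Theorem 2.

First let $\bar w$ equal $1$ on $2q$ consecutive vertices and $0$ elsewhere, and let $\Sigma=I$. Then $\mathcal G_1$ is the perfect matching of these vertices, and $\mathcal G_0$ consists of the $q-1$ edges between its pairs. Numbering the support from $1$, condition (a) says that $u_{2j}-u_{2j-1}$ is strictly increasing in $j$. The vector $b$ is constant and $\mu=0\in\mathcal D$. So Theorem 2(ii) gives $\pi_n\to1/q!$. For $q\ge2$, this signal satisfies (C1) but not (C2).

Next let $p=6$ and $\bar w=e_2+e_4$, so that $J=[1,5]$, $Z=\{1,3,5\}$ and $\mathcal G_0=\emptyset$. The polytope $\Lambda$ is parametrized by $\zeta_1,\zeta_5\in[0,1]$, with $\zeta_3=2-\zeta_1-\zeta_5$. If $u_1u_3u_5\ne0$, an interior minimizer of $f_u$ must have $\zeta_i\propto|u_i|$ on $Z$. Condition (b) is then
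$$|u_1|<|u_3|+|u_5|\quad\text{and}\quad|u_5|<|u_1|+|u_3| .$$
As $\Sigma_{JJ}$ varies, $b$ takes every value with $b^\top\bar\alpha<0$, and (C2) holds when $\Sigma_{KJ}$ is small. Among the designs satisfying (C2), there is thus a nonempty open set on which $\pi_n\to1$, and another on which $\pi_n\to0$. Obozinski et al. (2011a) give a related example of partial recovery for the identity design.

## 9. Discussion

Selection with overlapping groups splits into two questions. Under (A1) and (A2), the exclusion of outer groups has a sharp threshold. In the nearly isotropic case with $R=o(T)$, the outer groups enter this threshold only through the slacks of their distinct traces. In fixed dimension, the choice among inner groups is decided by the cone $\mathcal C$, which takes the place of the uniqueness assumption.

The results have three limits. The converse in Theorem 1 concerns values of $\lambda$ that satisfy (A1), and says nothing about heavier regularization. When $R$ and $T$ are comparable, Theorem 1 still applies under its assumptions, but Lemma 3 no longer gives the exact constant. Finally, the boundary cases of Theorem 2(i) are resolved only for $\lambda=o(n^{-1/3})$.
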